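# HAZARD RATIO ESTIMATION IN RANDOMIZED TRIALS: A STAIRCASE OF INFORMATION BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a randomized trial with completely independent censoring and a covariate on $[0,1]^d$ whose density is bounded away from zero and infinity. The log hazard is the sum of a treatment effect $\beta$, an unknown Lipschitz function of time, and an unknown function of the covariate with Hölder smoothness $s$. It is shown that $\beta$ is estimable at the root-$n$ rate for every $s>0$ and every $d$. For $\beta\neq0$ and $d/2s\notin\{2,3,\ldots\}$, the local asymptotic minimax variance is determined exactly and is attained. It equals the usual semiparametric bound when $s>d/4$, is constant between consecutive points $s=d/4,d/6,d/8,\ldots$, and is of order $\max(1,d/s)^2$. If a time-by-covariate interaction is admitted, the root-$n$ rate is attainable for $s>d/4$ and unattainable for $s<d/4$.

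**Key words and phrases:** Covariate adjustment, frailty, higher order orthogonality, information bound, proportional hazard, right-censoring.

## 1. Introduction

Treatments in survival studies are usually compared through a hazard ratio. Let $T$ be the life time of a subject, $C$ the censoring time, $A\in\{0,1\}$ a randomized treatment, and $U\in[0,1]^d$ a covariate. The data are $n$ independent copies of $O=(X,\delta,A,U)$, where $X=\min(T,C)$ and $\delta=I_{[T\le C]}$. Write $e^{\eta(t,a,u)}$ for the conditional hazard. Gu (1996) builds hazard models by decomposing $\eta$ into main effects and interactions. With a constant treatment effect, this gives the proportional hazard model
$$\eta(t,a,u)=\beta a+\alpha(t)+g(u)\tag{1.1}$$
and, when time and covariate interact, the model
$$\eta(t,a,u)=\beta a+\gamma(t,u).\tag{1.2}$$
Gu's theory provides convergence rates for the whole function $\eta$. The question here is how well $\beta$ can be estimated when the dependence on $u$ has only Hölder smoothness $s$, and how much is gained by the absence of the interaction.

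When the covariate effect is smooth enough, the answer is classical. Sasieni (1992a, b) calculated the semiparametric information. In model (1.1), Huang (1999) and Zhong, Mueller and Wang (2022) showed that partial likelihood attains it. They do not need randomization, but they need $g$ to be estimable faster than $n^{-1/4}$, which on a Hölder ball means $s>d/2$. In related problems, higher order corrections reach $s>d/4$, below which the root-$n$ rate is typically lost (Ritov and Bickel (1990); Robins et al. (2008, 2009)).

When the covariate is ignored, randomization does not remove the bias, because the two arms lose their frail subjects at different speeds (Gail, Wieand and Piantadosi (1984)). Model (1.1) then becomes a mixed proportional hazard model. Such models are identifiable (Elbers and Ridder (1982)), but their information can be singular (Hahn (1994)), and the estimates of Horowitz (1999) converge more slowly than $n^{-1/2}$.

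In this article, the range between these two situations is resolved for a randomized trial in which $C$ is independent of $(T,A,U)$. Under the boundedness and smoothness conditions of Sections 2 and 4, the results are as follows.

(i) In model (1.1), $\beta$ is estimable with mean square error $O(n^{-1})$ for every $s>0$ and every $d$.

(ii) In model (1.1), at $\beta\ne0$ and for $d/2s\notin\{2,3,\ldots\}$, the local asymptotic minimax variance is $1/I_q$ with $q=\max(1,\lfloor d/2s\rfloor)$. Here $I_1\ge I_2\ge\cdots$ are explicit squared distances in Gu's quadratic norm $V$, $I_1$ is the usual information, and $I_q\asymp q^{-2}$.

(iii) In model (1.2), the root-$n$ rate is attainable for $s>d/4$. It is unattainable for $s<d/4$, however many derivatives in time are assumed.

Without the interaction, then, the dimension enters the asymptotic standard error as a factor of order $d/s$ and does not enter the rate. It is known that an information bound may be unattainable for want of smoothness (Ritov and Bickel (1990); Robins and Ritov (1997)). We know of no earlier model in which the rate stays parametric while the exact bound passes through infinitely many levels.

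Several tools are borrowed. Extrapolation to time zero comes from the frailty literature above. Scores orthogonal to higher derivatives of the likelihood appear in Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024); see also Mackey, Syrgkanis and Zadik (2018). Undersmoothing on independent subsamples and Taylor expansion with independent factors are used by Newey and Robins (2018) and Koltchinskii and Li (2023). Priors with prescribed moments are used by Lepski, Nemirovski and Spokoiny (1999).

Section 2 sets up the model and studies the numbers $I_q$, and Section 3 evaluates them in examples. Section 4 contains the theory: a root-$n$ estimate in §4.1, a substitution lemma in §4.2, an efficient estimate in §4.3, the lower bound in §4.4, and model (1.2) in §4.5. Section 5 returns to the examples, and Section 6 discusses the scope of the results.

## 2. Formulation and Preliminaries

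### 2.1. The trial

Let $\mathcal T=[0,1]$ and $\mathcal U=[0,1]^d$, and fix a constant $B>1$. Follow-up closes at time 1, so $C\le1$. There is no truncation.

**Assumption A.1.** $A$ is independent of $U$, with known $\pi_a=P(A=a)\in(0,1)$. $C$ is independent of $(T,A,U)$, and $G(t)=P(C\ge t)$ satisfies $G(1)\ge1/B$. $U$ has a density $m$ with $1/B\le m\le B$.

Both $G$ and $m$ are unknown, and neither need be continuous.

### 2.2. Martingale structure

Let $\Lambda(t,a,u)=\int_0^te^{\eta}$, $N(t)=I_{[X\le t,\delta=1]}$, $Y(t)=I_{[X\ge t]}$, and $dM=dN-Y\,d\Lambda$. For bounded $f(t,a,u)$, write $\int f\,dM$ for $\int_{\mathcal T}f(t,A,U)\,dM(t)$. This is the score for perturbing $\eta$ in the direction $f$. Such integrals have mean zero given $(A,U)$, and their covariance is
$$V(f,f')=\sum_a\int_{\mathcal U}\int_{\mathcal T}ff'w_a,\qquad w_a=\pi_ae^{\eta}Ge^{-\Lambda}m$$
(Fleming and Harrington (1991), Chapter 2). The form $V(f)=V(f,f)$ is the one used by Gu (1996).

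Multiplying the hazard of a subject by $1+b$ multiplies its likelihood by
$$(1+b)^\delta e^{-b\Lambda(X,A,U)}=1+\sum_{j\ge1}\frac{b^j}{(j-1)!}\int(-\Lambda)^{j-1}dM.\tag{2.1}$$
The $j$th moment of an unresolved variation in risk therefore acts in the direction $\Lambda^{j-1}$. In model (1.1), call
$$h=a-f_0(t)-\sum_{j=1}^qf_j(u)\Lambda(t,a,u)^{j-1}\tag{2.2}$$
a *residual of order* $q$, where the $f_j$ are square integrable, and define
$$I_q=\inf\{V(h):h\text{ is a residual of order }q\}.$$
Then $I_1$ is the usual semiparametric information for $\beta$.

### 2.3. Smoothness assumptions

Write $s=j+s'$, with $j$ an integer and $0<s'\le1$. Let $\|f\|_{(s)}$ be the sum of the supremum norms of the derivatives of order at most $j$ and the $s'$-Hölder constants of those of order $j$. In particular, $\|\cdot\|_{(1)}$ is the Lipschitz norm.

**Assumption A.2.** Model (1.1) holds with $|\beta|\le B$, $\|\alpha\|_{(1)}\le B$ and $\|g\|_{(s)}\le B$.

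Let $\mathcal P$ be the class of laws satisfying A.1 and A.2, and let $\mathcal P_*$ be its part where $|\beta|\ge1/B$. All order symbols, including $O_p$ and $o_p$, are uniform over the class under discussion. Put $H(t)=\int_0^te^\alpha$ and $\theta=e^\beta$.

Let $\mathcal R_q$ be the set of polynomials $p$ of degree less than $q$ with $p(0)=1$. For a residual of order $q$, $h(t,1,u)-h(t,0,u)=p_u(H(t))$ with $p_u\in\mathcal R_q$. With $\tilde w=w_0w_1/(w_0+w_1)$, it follows that
$$I_q\ge\int_{\mathcal U}\min_{p\in\mathcal R_q}\int_{\mathcal T}p(H)^2\tilde w.\tag{2.3}$$
If $\beta\ne0$, then $aH^j=\{(\theta^aH)^j-H^j\}/(\theta^j-1)$ for $j\geq1$. Hence
$$\{a-f(t)\}\,p(H(t))\ \text{ is a residual of order }q\tag{2.4}$$
for every $p\in\mathcal R_q$ and every bounded $f$.

In the variable $v=H(t)/H(1)$, the weights $w_a$ and $\tilde w$ are bounded above and below. Expansion in Legendre polynomials gives $\min_{p\in\mathcal R_q}\int_0^1p^2=1/\sum_{j<q}(2j+1)=q^{-2}$. Thus (2.3) and (2.4) yield the following.

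**Lemma 2.1.** *Under* A.1 *and* A.2 *with* $\beta\ne0$, $c_1q^{-2}\le I_q\le c_2q^{-2}$ *for all* $q\geq1$. *The positive constants* $c_1,c_2$ *depend only on* $B$ *and* $\pi_1$.

### 2.4. The minimizing residual

In this subsection and in §§4.1–4.3, a constant is moved between $\alpha$ and $g$ so that $Ee^{g(U)}=1$. Then $|g|\le2B$. Let $Q$ be the law of $g(U)$ and let $\zeta=(\beta,H,G)$. For a real $\rho$, standing for a value of $g$, put
$$y_\zeta(t,a)=e^{\beta a}H(t),\qquad w_{\zeta,\rho}=\pi_aGe^\rho\dot y_\zeta\exp(-e^\rho y_\zeta),\qquad\langle f,f'\rangle_{\zeta,\rho}=\sum_a\int_{\mathcal T}ff'w_{\zeta,\rho}.$$
Let $\Pi=\Pi_{\zeta,\rho}$ be the projection, in this inner product, onto the polynomials in $y_\zeta$ of degree less than $q$.

Give $H$ the Lipschitz norm, with $H(0)=0$. Give $G$ the $L_1$ norm, among functions with values in $[1/B,1]$. Give $Q$ the weak topology on laws on $[-2B,2B]$. The pairs $(\zeta,Q)$ arising from $\mathcal P_*$ then have a compact closure $\mathcal Z$.

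Let $\bar w(t)=\sum_a\int w_{\zeta,\rho}\,dQ(\rho)$. Let $E_t$ denote averaging over $(a,\rho)$ with weights $w_{\zeta,\rho}\,dQ/\bar w(t)$. The factor $G\dot H$ cancels, so these weights are smooth functions of $H(t)$. Consider the equation
$$f(t)-E_t\Pi f+\int_{\mathcal T}f\bar w=E_t(a-\Pi a)\tag{2.5}$$
for a Lipschitz function $f$.

The function $E_t\Pi f$ is a smooth function of $H(t)$, with derivatives of each order bounded by a multiple of $\sup|f|$. So the left side of (2.5) is the identity plus a compact operator on the Lipschitz functions. This operator is norm continuous in $(\zeta,Q)$, because the coefficients of $\Pi f$ are equicontinuous in $(\zeta,\rho)$ over $\sup|f|\le1$. The right side is continuous as well.

Integrating (2.5) against $\bar w$ gives $\int f\bar w=0$, and the same holds for the homogeneous equation. Multiplying the homogeneous equation by $f\bar w$ and integrating then gives $\int\langle f-\Pi f,f-\Pi f\rangle_{\zeta,\rho}\,dQ=0$. Hence $f=p(H)=p(\theta H)$ for some polynomial $p$. Since $\theta\ne1$, $p$ is constant, and so $f=0$. By the Fredholm alternative, (2.5) has a unique solution, which is continuous in $(\zeta,Q)$ and bounded on a neighborhood of $\mathcal Z$.

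Define $h_{\zeta,Q}(\cdot,\cdot,\rho)=(a-f)-\Pi_{\zeta,\rho}(a-f)$. Then $E_th_{\zeta,Q}=0$. For any function $h$,
$$\langle h,1\rangle_{\zeta,\rho'}=e^{\rho'-\rho}\langle h,\exp\{-(e^{\rho'}-e^\rho)y_\zeta\}\rangle_{\zeta,\rho}.$$
For $h=h_{\zeta,Q}(\cdot,\cdot,\rho)$, the first $q$ terms of the exponential series contribute nothing. This proves the next lemma.

**Lemma 2.2.** *For* $(\zeta,Q)$ *near* $\mathcal Z$ *and* $\rho,\rho'$ *in a bounded interval,* $h_{\zeta,Q}(\cdot,a,\rho)$ *is continuous in* $(\zeta,Q,\rho)$ *in the Lipschitz norm. It has bounded* $\rho$*-derivatives of every order, and*
$$\langle h_{\zeta,Q}(\cdot,\cdot,\rho),1\rangle_{\zeta,\rho'}=O(|\rho'-\rho|^q).\tag{2.6}$$
*At a law in* $\mathcal P_*$, *the function* $h_q(t,a,u)=h_{\zeta,Q}(t,a,g(u))$ *is the minimizing residual of order* $q$. *It is* $V$*-orthogonal to all functions of* $t$, *and* $V(h_q)=V(h_q,a)=I_q$. *In particular,* $I_q$ *is continuous in* $(\zeta,Q)$.

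## 3. Examples

The numbers $I_q$ can be evaluated in a few simple cases. The consequences for estimation are given in Section 5.

**Example 1.** *Constant* $g$. Let $\beta\ne0$. The ratio $w_1/(w_0+w_1)$ depends on $t$ alone, and taking it as $f$ in (2.4) gives equality in (2.3). Let $p_0,p_1,\ldots$ be the orthonormal polynomials for the image under $H$ of the measure $(\int_{\mathcal U}\tilde w)\,dt$. Then
$$1/I_q=\sum_{j<q}p_j(0)^2.$$
The zeros of $p_j$ lie in $(0,H(1))$, so $I_1>I_2>I_3>\cdots$.

**Example 2.** *Rare failures.* Fix $g$ and $\beta\ne0$, let $C\equiv1$, and let $e^\alpha$ be a constant tending to zero. Then $e^{-\alpha}w_a\to\pi_a\theta^ae^gm$ uniformly. Using (2.3), and (2.4) with $f=\pi_1\theta/(\pi_0+\pi_1\theta)$, one finds $I_1/I_q\to q^2$.

**Example 3.** *No treatment effect.* If $\beta=0$, then $a-\pi_1$ is $V$-orthogonal to every function of $(t,u)$. Hence $I_q=I_1$ for all $q$.

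## 4. Asymptotic Theory

### 4.1. A root-$n$ estimate

The first estimate groups subjects of nearly equal risk. Within each group, it extrapolates the relation between the two arms to time zero.

Let $\mu(u)=P(\delta=1\mid U=u)$. Then $\mu=F_\zeta(g)$, where
$$F_\zeta(\rho)=\langle1,1\rangle_{\zeta,\rho}=\sum_a\pi_a\int_{\mathcal T}G\,d\{1-\exp(-e^\rho y_\zeta)\}.$$
At a true parameter, $F_\zeta(\rho)=1-E\exp\{-e^\rho y_\zeta(C,A)\}$. On bounded intervals its first derivative is bounded away from zero and each of its derivatives is bounded. In particular, $\|\mu\|_{(s)}=O(1)$.

From half of the data, form the histogram regression estimate $\check\mu$ of $\mu$ on about $n^{1/2}$ equal cubes. Put $\epsilon=n^{-\min(s,1)/(5d)}$. By Hoeffding's and Chernoff's inequalities, $\sup|\check\mu-\mu|=O(\epsilon)$ outside an event of probability $O(n^{-1})$. The estimates below are bounded, so this event may be ignored.

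Partition $\mathcal U$ into strata according to the integer part of $\check\mu/\epsilon$. There are $O(n^{1/5})$ strata, and on each of them $r=e^{g(U)}$ varies by $O(\epsilon)$.

Fix a stratum $D$. Put $K(v)=-\log E(e^{-rv}\mid U\in D)$ and $r_D=K'(0)=E(r\mid U\in D)$. By randomization, the cumulative hazard of arm $a$ within $D$ is $H_a=K(\theta^aH)$. Therefore
$$H_1=\Phi(H_0),\qquad r_DH=\sigma(H_0),\qquad\text{where }\Phi=K(\theta K^{-1}),\quad\sigma=r_DK^{-1}.\tag{4.1}$$
Both $\Phi$ and $\sigma$ vanish at zero, with $\Phi'(0)=\theta$ and $\sigma'(0)=1$.

Up to sign, $K^{(j)}(v)$ is the $j$th cumulant of $r$ under an exponentially tilted law. So $K'$ is bounded above and below, and $K^{(j)}=O(\epsilon^j)$ for $j\ge2$. The function $\epsilon K(\cdot/\epsilon)$ and its inverse thus have bounded derivatives of each positive order. It follows that
$$\Phi^{(j)}=O(\epsilon^{j-1}),\qquad\sigma^{(j)}=O(\epsilon^{j-1}),\qquad j\ge1.$$
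Fix $J$ with $\epsilon^J\le n^{-1/2}$. On bounded intervals, $\Phi$ and $\sigma$ are within $O(n^{-1/2})$ of their Taylor polynomials $\sum_{j\le J}\Phi_jv^j$ and $\sum_{j\le J}\sigma_jv^j$.

Interpolate the points $(H_0(i/J),H_1(i/J))$, $i=0,\ldots,J$, by a polynomial of degree at most $J$. The nodes are uniformly separated, so the coefficients are $\Phi_j+O(n^{-1/2})$. The logarithm of the linear coefficient is thus $\beta+O(n^{-1/2})$.

Next, $\sigma\circ\Phi=\theta\sigma$. Comparing coefficients expresses $(\theta-\theta^j)\sigma_j$ as a polynomial in $\sigma_1,\ldots,\sigma_{j-1}$ and $\Phi_1,\ldots,\Phi_j$. On $\mathcal P_*$, the $\sigma_j$ are therefore smooth functions of the $\Phi_j$.

Let $S_D$ be the vector of survival probabilities $e^{-H_a(i/J)}$, $a=0,1$, $i=1,\ldots,J$. We have found fixed functions $\Xi_1,\Xi_2$ such that
$$\beta=\Xi_1(S_D)+O(n^{-1/2})\ \text{ on }\mathcal P,\qquad r_DH(t)=\Xi_2(S_D,e^{-H_0(t)})+O(n^{-1/2})\ \text{ on }\mathcal P_*.\tag{4.2}$$
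For large $n$, the arguments lie in a fixed compact set near which these functions are smooth. After multiplication by a cutoff, the functions and their first two derivatives are bounded everywhere.

Suppose $n_D$ of the $n'$ subjects in the other half of the data fall in $D$. Given $n_D\geq1$, the Kaplan–Meier estimates of $e^{-H_a(t)}$ have exponentially small bias and mean square error $O(1/n_D)$, uniformly in $t$ (Fleming and Harrington (1991), §3.2). By Taylor's formula, substituting them into $\Xi_1$ or $\Xi_2$ produces bias and variance $O(1/n_D)$.

Average these estimates over the strata with weights $n_D/n'$, and call the results $\tilde\beta$ and $\check H(t)$. The strata are independent given the counts. So substitution contributes bias $O(n^{-4/5})$ and variance $O(n^{-1})$ to each average. Also, $\sum_Dn_Dr_D/n'$ has mean $Ee^{g(U)}=1$ and variance $O(n^{-1})$. Together with (4.2), this proves the following theorem.

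**Theorem 4.1.** *For every* $s>0$ *and* $d\ge1$, $\sup_{\mathcal P}E(\tilde\beta-\beta)^2=O(n^{-1})$. *Moreover,* $\sup_{\mathcal P_*}\sup_tE\{\check H(t)-H(t)\}^2=O(n^{-1})$.

### 4.2. Substitution of an undersmoothed estimate

Efficiency requires resolving a regression function on nearly $n$ cubes, where its estimate is very noisy. The following device removes the bias caused by that noise.

Let $W$ be a bounded function of $O$, and let $\mu(u)=E(W\mid U=u)$ satisfy $\|\mu\|_{(s)}=O(1)$. Let $\Gamma(o,x)$, $x\in\mathbb R$, be bounded with bounded $x$-derivatives of every order. Put $\tau(u,x)=E\{\Gamma(O,x)\mid U=u\}$.

Divide $\mathcal U$ into $k\asymp n^{1-\kappa}$ equal cubes, where $\kappa>0$ is small enough that $\kappa/2<(1-\kappa)s/d$. Fix an integer $L>1/\kappa$ and put $\nu=\lfloor cn/k\rfloor$. Take an auxiliary sample of size proportional to $n$. In each cube, divide the first $(L+1)\nu$ subjects into $L+1$ groups of size $\nu$. For small $c$, every cube has enough subjects with probability tending to one. In the analysis we may therefore extend the sample as needed, and all groups are then independent.

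Let $\hat\mu_i$, $i=0,\ldots,L$, be the cubewise least squares polynomial of degree $\lfloor s\rfloor$ fitted to $W$ in group $i$. Set it to zero on a cube if the least eigenvalue of the rescaled Gram matrix is below half the population lower bound implied by A.1. This has probability exponentially small in $\nu$. Otherwise the fit is linear in the responses, has weights $O(1/\nu)$, and reproduces polynomials. With $\bar\mu=E\hat\mu_i$, Taylor's formula and Hoeffding's inequality give, for each fixed $j$,
$$\sup|\bar\mu-\mu|=O(k^{-s/d}),\qquad\sup_uE|\hat\mu_i(u)-\bar\mu(u)|^j=O(\nu^{-j/2}).\tag{4.3}$$

Define
$$\tilde\Gamma(O)=\sum_{l=0}^L\frac1{l!}\,\partial_x^l\Gamma(O,\hat\mu_0(U))\prod_{i=1}^l\{\hat\mu_i(U)-\hat\mu_0(U)\}.$$
By (4.3), $\tilde\Gamma(O)-\Gamma(O,\bar\mu(U))$ has mean square $O(1/\nu)$. Let $\tilde\tau(u)$ be the mean of $\tilde\Gamma(O)$ given $U=u$ and the auxiliary sample. It is given by the same formula with $\tau$ in place of $\Gamma$.

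Averaging $\tilde\tau(u)$ over $\hat\mu_1,\ldots,\hat\mu_L$ gives the Taylor polynomial of $\tau(u,\cdot)$ about $\hat\mu_0$, evaluated at $\bar\mu$. Hence
$$E\tilde\tau(u)=\tau(u,\bar\mu(u))+O(\nu^{-(L+1)/2}),$$
and the remainder is $O((n\nu)^{-1/2})$. Further, $\tilde\tau$ differs from $\tau(u,\bar\mu)+\partial_x\tau(u,\bar\mu)(\hat\mu_1-\bar\mu)$ by a term of mean square $O(\nu^{-2})$. Put $\lambda=\sup_u|\partial_x\tau(u,\bar\mu(u))|$. Since the cubes are independent,
$$\operatorname{Var}\int_{\mathcal U}\tilde\tau m=O\{k^{-1}(\lambda^2\nu^{-1}+\nu^{-2})\}=O\{n^{-1}(\lambda^2+\nu^{-1})\}.$$
These bounds and Chebyshev's inequality give the lemma.

**Lemma 4.1.** *Under* A.1, *let* $\mathbb P$ *denote the average over a further independent sample of size proportional to* $n$. *Then*
$$\mathbb P\tilde\Gamma=\mathbb P\,\Gamma(O,\bar\mu(U))+O_p\{n^{-1/2}(\lambda+\nu^{-1/2})\}.$$

### 4.3. Efficient estimate

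Work on $\mathcal P_*$, and fix an integer $q\ge1$ with $q+1>d/2s$. Split the data into two quarters and a half.

From the first quarter, compute $\check\mu$, $\tilde\beta$ and $\check H$ as in §4.1. Let $\hat H$ interpolate $\check H$ linearly on an equispaced grid of mesh about $n^{-1/4}$, with $\hat H(0)=0$. Since $\dot H$ is Lipschitz, $\hat H(t)$ still has mean square error $O(n^{-1})$ for each $t$. The largest error on the grid is $O_p(n^{-3/8})$, so $\|\hat H-H\|_{(1)}=o_p(1)$.

Let $\hat G(t)$ be the proportion at risk at $t$ divided by the pooled Kaplan–Meier estimate, clipped to $[1/B,1]$. It too has pointwise mean square error $O(n^{-1})$. With $P_C$ the law of $C$, it follows that
$$\Delta=|\tilde\beta-\beta|+\int_{\mathcal T}\{|\hat G-G|+|\hat H-H|\}\,dt+\int|\hat H-H|\,dP_C=O_p(n^{-1/2}).$$
For Lipschitz $f$ and $R$ with $R(0)=0$, we have $\int_{\mathcal T}fG\,dR=E\int_0^Cf\,dR$. Integration by parts gives
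$$\Big|\int_{\mathcal T}fG\,dR\Big|\le\|f\|_{(1)}\Big\{\int_{\mathcal T}|R|\,dt+\int|R|\,dP_C\Big\}.\tag{4.4}$$

Put $\hat\zeta=(\tilde\beta,\hat H,\hat G)$. The constructions that follow are defined with probability tending to one, and the estimate may be arbitrary otherwise. By (4.4), $F_{\hat\zeta}-F_\zeta=O_p(n^{-1/2})$ uniformly on bounded intervals, and the derivatives converge as well. Let $\hat\rho(x)$ equal $F_{\hat\zeta}^{-1}(x)$ on the image of $[-2B-1,2B+1]$. Extend it by a cutoff to a bounded function with bounded derivatives of every order.

Let $\hat Q$ be the empirical law of the values $\hat\rho(\check\mu(U_i))$ in the first quarter, clipped to $[-2B,2B]$. It is consistent for $Q$. Put $\hat h=h_{\hat\zeta,\hat Q}$ and $\hat I=\int\langle\hat h,\hat h\rangle_{\hat\zeta,\rho}\,d\hat Q(\rho)$. By Lemma 2.2, $\hat I=I_q+o_p(1)$.

Condition on the first quarter. Apply §4.2 with the second quarter as auxiliary sample, with $W=\delta$, and with
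$$\Gamma(O,x)=\int_{\mathcal T}\hat h(t,A,\hat\rho(x))\{dN-Ye^{\hat\rho(x)}dy_{\hat\zeta}(t,A)\}.$$
Choose $\kappa$ so small that also $(1-\kappa)(q+1)s/d>1/2$. With $\mathbb P$ the average over the remaining half, set
$$\hat\beta_1=\tilde\beta+\hat I^{-1}\,\mathbb P\tilde\Gamma.$$

To analyze this estimate, write $\rho=\hat\rho(x)$ and $g=g(u)$. The compensator of $N$ gives $\tau=\tau_1+\tau_2$, where
$$\tau_1=\sum_a\pi_a\int_{\mathcal T}\hat h(t,a,\rho)\,Ge^{g-\Lambda}\,d(y_\zeta-y_{\hat\zeta}),$$
$$\tau_2=(1-e^{\rho-g})\sum_a\pi_a\int_{\mathcal T}\hat h(t,a,\rho)\,Ge^{g-\Lambda}\,dy_{\hat\zeta}.$$
Take $x=\bar\mu(u)$. By (4.3), $\rho-g=O_p(k^{-s/d}+n^{-1/2})$ uniformly in $u$.

The sum in $\tau_2$ equals $\langle\hat h(\cdot,\cdot,\rho),1\rangle_{\hat\zeta,g}+O(\Delta)$. By (2.6) and the choice of $\kappa$,
$$\tau_2=O(|\rho-g|^{q+1}+|\rho-g|\Delta)=o_p(n^{-1/2}).\tag{4.5}$$

By Lemma 2.2, $\|\hat h(\cdot,a,\rho)-h_q(\cdot,a,u)\|_{(1)}=o_p(1)$ uniformly in $u$. So by (4.4), replacing $\hat h$ by $h_q$ changes $\tau_1$ by $o_p(n^{-1/2})$. Let $\omega(t)=d\hat H/dH$, which tends to one uniformly in probability. Since $h_q$ is orthogonal to functions of $t$,
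$$\begin{aligned}\int_{\mathcal U}\tau_1m&=V(h_q,\,1-e^{(\tilde\beta-\beta)a}\omega)+o_p(n^{-1/2})\\&=-(e^{\tilde\beta-\beta}-1)V(h_q,a\omega)+o_p(n^{-1/2})\\&=-I_q(\tilde\beta-\beta)+o_p(n^{-1/2}).\end{aligned}\tag{4.6}$$

It remains to bound $\lambda$ in Lemma 4.1. We have $\partial_\rho\tau_1=o_p(1)$ because $\dot y_\zeta-\dot y_{\hat\zeta}=o_p(1)$. We have $\partial_\rho\tau_2=o_p(1)$ because both factors of $\tau_2$ are $o_p(1)$ and have bounded derivatives. Hence $\lambda=o_p(1)$.

Finally, $\Gamma(O,\bar\mu(U))-\int h_q\,dM=o_p(1)$ uniformly in $O$, so the centered average of this difference is $o_p(n^{-1/2})$. Lemma 4.1, (4.5) and (4.6) now give
$$\mathbb P\tilde\Gamma=\mathbb P\int h_q\,dM-I_q(\tilde\beta-\beta)+o_p(n^{-1/2}).$$
The error of $\tilde\beta$ therefore cancels in $\hat\beta_1$. Exchange the roles of the two halves to obtain $\hat\beta_2$, and put $\hat\beta=(\hat\beta_1+\hat\beta_2)/2$. We have proved the following.

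**Theorem 4.2.** *Let* $q\ge1$ *be an integer with* $q+1>d/2s$. *Uniformly over* $\mathcal P_*$,
$$n^{1/2}(\hat\beta-\beta)=I_q^{-1}n^{-1/2}\sum_{i=1}^n\int h_q\,dM_i+o_p(1),$$
*and* $(n\hat I)^{1/2}(\hat\beta-\beta)$ *converges in law to* $N(0,1)$.

### 4.4. Lower bound

Let $\ell$ be a bounded, continuous, nonnegative, even loss function that is nondecreasing on $[0,\infty)$. Let $R(I)$ be its expectation under $N(0,1/I)$. We use the local asymptotic minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) in the following form. Suppose laws $\bar P_{n,z}$ satisfy, under $\bar P_{n,0}$ and for each real $z$,
$$\log\frac{d\bar P_{n,z}}{d\bar P_{n,0}}=zZ_n-\frac{z^2I}2+o_p(1),\qquad Z_n\Rightarrow N(0,I),\quad I>0.\tag{4.7}$$
Then for any statistics $T_n$, the supremum over finite sets $\mathcal F$ of $\liminf_n\max_{z\in\mathcal F}\bar E_{n,z}\ell(T_n-z)$ is at least $R(I)$.

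Fix $P_0\in\mathcal P$ with parameters $(\beta_0,\alpha_0,g_0)$ satisfying the inequalities in A.2 strictly. In this subsection, $\Lambda$, $M$, $V$ and $I_q$ refer to $P_0$. Let $\mathcal B_\varepsilon$ consist of the laws in $\mathcal P$ that have the same $G$ and $m$ as $P_0$ and satisfy
$$|\beta-\beta_0|+\|\alpha-\alpha_0\|_{(1)}+\|g-g_0\|_{(s)}\le\varepsilon.$$
Take a residual $h$ as in (2.2) with smooth $f_0,\ldots,f_q$. Such residuals make $V(h)$ arbitrarily close to $I_q$. For $q=1$, the log hazards $\eta_0+zn^{-1/2}h$ give (4.7) with $I=V(h)$. For $2\le q<d/2s$, we construct mixtures with the same property.

Divide $\mathcal U$ into $k\asymp n^{1+\kappa}$ equal cubes $D$ with centers $u_D$, and put $\epsilon=k^{-s/d}/\log n$. Take $\kappa>0$ so small that $n^{1/2}\epsilon^q\to\infty$. Let $\varphi$ be smooth, supported inside the unit cube, and valued in $[0,1]$. Let it depend on $n$ so that the volume of $\{\varphi=1\}$ tends to one while $\|\varphi\|_{(s)}=o(\log n)$. Let $\varphi_D$ be its rescaling to $D$.

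For $\xi_D\in[-1,1]$, consider the hazard
$$\exp\{\eta_0+zn^{-1/2}(a-f_0(t)-f_1(u))\}\,\Big\{1+\epsilon\sum_D\xi_D\varphi_D(u)\Big\}.\tag{4.8}$$
It has the form (1.1) with $\beta=\beta_0+zn^{-1/2}$. The last factor tends to one in $\|\cdot\|_{(s)}$, uniformly in the $\xi_D$. So for fixed $z$ and large $n$, all these laws lie in $\mathcal B_\varepsilon$.

Let $\xi$ be uniform on $[-1,1]$. Choose polynomials $\chi_2,\ldots,\chi_q$ with $E\xi^i\chi_j(\xi)=I_{[i=j]}$ for $0\le i\le q$, and put
$$\Omega_D(\xi)=\sum_{j=2}^q(-1)^j(j-1)!\,f_j(u_D)\,\epsilon^{-j}\chi_j(\xi).$$
Draw the $\xi_D$ independently, with density $1+zn^{-1/2}\Omega_D$ relative to the uniform law. This is a density for large $n$, because $E\Omega_D=0$ and $n^{1/2}\epsilon^q\to\infty$. Let $\bar P_{n,z}$ be the resulting law of the sample.

Suppose $D$ contains $n_D\ge1$ subjects. Let $\Psi_{D,z}(x)$ be their likelihood ratio to $P_0$ when $\epsilon\xi_D=x$. The contribution of $D$ to the mixture likelihood is
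$$L_D(z)=E[\Psi_{D,z}(\epsilon\xi)\{1+zn^{-1/2}\Omega_D(\xi)\}].$$
For small $|x|$, the function $\Psi_{D,z}$, its reciprocal, and its derivatives of order at most $q+1$ in $(x,zn^{-1/2})$ are bounded by $c^{n_D}$. Here and below, $c$ is a constant that may change. Taylor's formula gives
$$E\Psi_{D,z}(\epsilon\xi)\Omega_D(\xi)=\sum_{j=2}^q(-1)^j(j-1)!\,f_j(u_D)\frac{\Psi_{D,z}^{(j)}(0)}{j!}+O(\epsilon c^{n_D}).\tag{4.9}$$
Hence $L_D(z)/L_D(0)=1+zn^{-1/2}W_D$ with $|W_D|\le c^{n_D}$. Under $\bar P_{n,0}$, given the covariates, the $W_D$ are independent with mean zero.

Call $D$ *simple* if it contains exactly one subject and $\varphi_D=1$ at that subject's covariate. Over the other occupied cubes, $\sum c^{2n_D}$ has expectation $O(n^2/k)+o(n)=o(n)$. Those cubes therefore contribute $o_p(1)$ to the log likelihood ratio. For a simple cube, (2.1) and (4.9) give, uniformly,
$$W_D=\int\Big\{a-f_0-f_1-\sum_{j=2}^qf_j\Lambda^{j-1}\Big\}dM+o(1)=\int h\,dM+o(1).$$

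All but $o_p(n)$ subjects lie in simple cubes. Their conditional laws differ from those under $P_0$ by $O(\epsilon)$ in total variation. Let $Z_n$ be $n^{-1/2}$ times the sum over simple cubes of $\int h\,dM$, centered conditionally on the covariates. The terms are bounded and conditionally independent, and the conditional variance of $Z_n$ tends to $V(h)$ in probability. The central limit theorem and expansion of the logarithm yield (4.7) with $I=V(h)$.

A mixture risk is at most the maximum risk over $\mathcal B_\varepsilon$. Letting $V(h)\downarrow I_q$ proves the lower bound.

**Theorem 4.3.** *Let* $q=1$, *or let* $2\le q<d/2s$. *For every* $\varepsilon>0$ *and every sequence of estimates* $\beta_n^*$,
$$\liminf_{n\to\infty}\ \sup_{\mathcal B_\varepsilon}E\,\ell\{n^{1/2}(\beta_n^*-\beta)\}\ge R(I_q).$$

If $\beta_0\ne0$, enlarge $B$ so that $\mathcal B_\varepsilon\subset\mathcal P_*$ for small $\varepsilon$. Theorems 4.2 and 4.3 and the continuity of $I_q$ then give the exact bound.

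**Theorem 4.4.** *Let* $P_0$ *be as above with* $\beta_0\ne0$. *Suppose* $d/2s\notin\{2,3,\ldots\}$, *and put* $q=\max(1,\lfloor d/2s\rfloor)$. *Then*
$$\lim_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\beta_n^*}\ \sup_{\mathcal B_\varepsilon}E\,\ell\{n^{1/2}(\beta_n^*-\beta)\}=R(I_q).$$
*The same holds with* $\limsup$ *in place of* $\liminf$, *and the value is attained by the estimate* $\hat\beta$ *of* §4.3.

### 4.5. Time-by-covariate interaction

Fix any integer $i_0\ge0$, and replace A.2 by a condition of tensor-product type.

**Assumption A.3.** Model (1.2) holds with $|\beta|\le B$ and $\|\partial_t^i\gamma(t,\cdot)\|_{(s)}\le B$ for all $t\in\mathcal T$ and $0\le i\le i_0$.

First let $s>d/4$. The regression function of $W_a=I_{[A=a,X=1]}/\pi_a$ is $\mu_a(u)=G(1)\exp(-\theta^a\int_{\mathcal T}e^{\gamma})$, and $\|\mu_a\|_{(s)}=O(1)$. The ratios $\mu_a/G(1)$ lie in a fixed compact subinterval of $(0,1)$. Let $\chi$ be smooth, compactly supported, and equal to $\log(-\log x)$ on that subinterval. Then
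$$\beta=\int_{\mathcal U}\{\chi(\mu_1/G(1))-\chi(\mu_0/G(1))\}\,m.$$
Estimate $G(1)$ by $\hat G(1)$ as in §4.3, on a separate part of the data, and put $\hat\chi(x)=\chi(x/\hat G(1))$. For each $a$, apply Lemma 4.1 to $\Gamma(O,x)=\hat\chi(x)+\hat\chi'(x)(W_a-x)$. Here $\tau(u,\bar\mu_a)=\hat\chi(\mu_a)+O(k^{-2s/d})$, and the remainder is $o(n^{-1/2})$ for small $\kappa$. The difference of the two averages is therefore $\beta+O_p(n^{-1/2})$.

Now let $s<d/4$. Take $\gamma_0=0$ and $\beta_0=B/2$, and choose $k$, $\epsilon$ and $\varphi_D$ as in §4.4 with $q=2$. For a polynomial $f$, put $\psi(t)=tf(t)+\int_0^tf$. Replace (4.8) by
$$\exp\{\beta_0a+zn^{-1/2}(a+\psi(t))\}\,\Big\{1+\epsilon\sum_D\{\xi_{D1}+\xi_{D2}f(t)\}\varphi_D(u)\Big\}.$$
These hazards satisfy A.3 for large $n$. Let $\xi$ be uniform on $[-1,1]^2$, and take $\Omega_D=9\epsilon^{-2}\xi_1\xi_2$.

The main term of (4.9) becomes the mixed second derivative of $\Psi_{D,z}$ at zero. For a simple cube and $z=0$, direct differentiation shows that this derivative is $-\int e^{\beta_0a}\psi\,dM$. The rest of the argument is unchanged, so (4.7) holds with $I=V(h)$, where
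$$h=a+\psi-e^{\beta_0a}\psi=a\{1-(e^{\beta_0}-1)\psi(t)\}.$$
As $f$ varies, $\psi$ ranges over all polynomials vanishing at zero. These are dense in $L_2(\mathcal T)$, so $V(h)$ can be made arbitrarily small. This completes the proof of the last theorem.

**Theorem 4.5.** *Consider the class of laws satisfying* A.1 *and* A.3. *If* $s>d/4$, *there is an estimate of* $\beta$ *whose error is* $O_p(n^{-1/2})$ *uniformly over the class. If* $s<d/4$, *then for all estimates* $\beta_n^*$ *and every* $x>0$, *the supremum over the class of* $P(n^{1/2}|\beta_n^*-\beta|>x)$ *tends to one.*

## 5. More on Examples

**Example 1.** *Constant* $g$ (continued). The local minimax variance jumps at every point $s=d/4,d/6,d/8,\ldots$. As $s$ decreases through $d/2q$, it increases by $p_{q-1}(0)^2$. In particular, for every $s<d/4$ the usual information bound is unattainable in the local minimax sense, although the root-$n$ rate is attainable. The covariate has no effect at the center of the neighborhood. The loss comes from small effects nearby that oscillate too finely to be resolved.

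**Example 2.** *Rare failures* (continued). In the limit of rare failures, the minimax standard error is $q$ times the classical one. For $s=2$, the classical bound is attained when $d\le7$. The standard error is doubled for $9\le d\le11$ and tripled for $13\le d\le15$. In these last two ranges, admitting the interaction destroys the root-$n$ rate.

**Example 3.** *No treatment effect* (continued). Theorem 4.1 is uniform across $\beta=0$. The equality $I_q=I_1$ at $\beta=0$ does not make the classical bound attainable uniformly near that point. Every $\mathcal B_\varepsilon$ contains interior points with $\beta\ne0$, where Theorem 4.3 applies. Since $c_2$ in Lemma 2.1 does not depend on $\beta$, the local minimax risk is at least $R(c_2q^{-2})$ for each integer $1\le q<d/2s$.

## 6. Remarks

The steps have a simple origin. A sample of size $n$ resolves $g$ down to distances of about $n^{-1/d}$, leaving a frailty of size $n^{-s/d}$. The $j$th moment of this frailty exceeds the sampling error precisely when $j<d/2s$. By (2.1), each such moment removes one power of $\Lambda$ from the usable score, and finitely many powers cannot imitate a constant hazard ratio near time zero. With an interaction, the second moments alone can imitate it arbitrarily well.

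Some restriction beyond boundedness of $g$ is necessary. Letting $s\downarrow0$ in Theorem 4.3 and using Lemma 2.1 shows that no estimate is uniformly root-$n$ consistent over all continuous $g$ with $|g|\le B$.

The proofs use randomization and the independence of censoring from the covariate. Nothing is claimed for observational or truncated data. The exact constant is not determined at $\beta=0$. At $d/2s=q\in\{2,3,\ldots\}$ and $\beta\ne0$, the theorems place the minimax variance between $1/I_{q-1}$ and $1/I_q$. The estimates require $s$ and $B$ to be specified, and their behavior in samples of moderate size has not been studied.
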